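\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title[Ornstein's factor theorem for nonhomogeneous fields]
{Generalized Entropy and Ornstein's Factor Theorem for Nonhomogeneous Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\small Let $G$ be an infinite connected graph of
bounded degree with property A, such as the half-line, $\mathbb{Z}^d$ or a tree.
We study finite-valued random fields on $G$ without stationarity. Codes may vary
from site to site, but must be approximable by rules of finite range, uniformly
in the site. We prove that every nondegenerate factor of an independent field is
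isomorphic to an independent field. These factors are exactly the nondegenerate
almost block independent fields, and their generalized entropy densities along
F{\o}lner sequences classify them. Property A is necessary and sufficient for the
factor theorem to hold on all infinite connected subgraphs. As an application, a
nondegenerate uniformly mixing nonhomogeneous Markov chain is isomorphic to an
i.i.d.\ source if and only if it satisfies the generalized entropy ergodic
theorem in $\mathcal{L}_1$, with the same limit along all moving windows.}

\medskip
\noindent{\bf Key words and phrases:} Generalized entropy ergodic theorem;
nonhomogeneous Markov chains; Bernoulli factors; almost block independence;
property A

\medskip
\noindent{\bf 2020 MR Subject Classification:} 37A35, 60G60, 60J10, 94A17.

\section{\bf Introduction}

Let $G$ be an infinite connected graph with vertex set $V$, distance $d$ and
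degrees at most $\Delta$. Write $N_r(S)$ for the set of vertices within distance
$r$ of $S$, so that $|N_r(v)|\le\Delta^{r+1}$. A \emph{field} is a family
$\xi=(\xi_v)_{v\in V}$ of random variables with values in a finite set
$\X=\{1,\dots,b\}$, $b\ge2$. No invariance is assumed. For finite $S$, let
$\xi_S$ be the restriction of $\xi$ to $S$, $p$ its probability function and
$H(\xi_S)$ its entropy. Logarithms are natural, and $\|\cdot\|$ is total
variation distance. The \emph{generalized entropy density} is
\begin{equation}
f_S(\xi)=-\frac1{|S|}\log p(\xi_S).
\end{equation}
On the half-line $\{0,1,2,\dots\}$, with $S=[a_n,a_n+\phi(n)]$, this is the
density $f_{a_n,\phi(n)}$ of Wang and Yang \cite{WY}, up to the factor
$\phi(n)/(\phi(n)+1)$. On a general graph, moving windows are replaced by
\emph{F{\o}lner sequences}: finite nonempty sets $F_n$ with
$|N_1(F_n)|/|F_n|\to1$. We write $\eta\preceq\xi$ if
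\begin{equation}
\limsup_n\,[Ef_{F_n}(\eta)-Ef_{F_n}(\xi)]\le0
\quad\text{for every F{\o}lner sequence }(F_n).
\end{equation}
If $\eta\preceq\xi$ and $\xi\preceq\eta$, the two fields \emph{have the same
generalized entropy}.

Let $\omega=(\omega_v)$ be random variables with values in standard Borel spaces,
jointly distributed with a field $\eta$. We call $\eta$ a \emph{local function}
of $\omega$ if
\begin{equation}
e_r(\eta|\omega):=\sup_{v}\,\inf_g\,
\PP\big(\eta_v\ne g(\omega_{N_r(v)})\big)\longrightarrow0\qquad(r\to\infty).
\end{equation}
Any field with the law of such an $\eta$ is a \emph{factor} of $\omega$. Every
equivariant code of a stationary field on a Cayley graph satisfies (1.3). Two
fields are \emph{isomorphic} if they have a coupling in which each is a local
function of the other. Such a coupling is the graph of an almost everywhere
defined bijection which carries one law exactly onto the other.

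A field $\xi$ is \emph{nondegenerate} if there are $c>0$ and $r_0$ such that every
ball of radius $r_0$ contains a vertex $v$ with $\max_x\PP(\xi_v=x)\le1-c$. We call
such vertices \emph{active}. They satisfy $H(\xi_v)\ge c$.

For a partition $\Pi$ of $V$ into finite or infinite blocks, let $\xi^\Pi$ be a
field which has the law of $\xi$ on each block and is independent across blocks.
A vertex $v$ is \emph{$r$-interior} if $N_r(v)$ lies in one block. We call $\xi$
\emph{almost block independent} (ABI) if for every $\eps>0$ there is $r$ such that,
for every $\Pi$, some coupling satisfies
\begin{equation}
\PP(\xi_v\ne\xi^\Pi_v)\le\eps\quad\text{at every $r$-interior vertex }v.
\end{equation}
This is a site-by-site form of a condition of Shields \cite{Sh}.

Finally, $G$ has \emph{property A} (Yu \cite{Yu}, in the form of \cite{HR}) if for
every $\eps>0$ there are $R$ and probability measures $\mu_v$ on $N_R(v)$ with
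$\|\mu_u-\mu_v\|\le\eps$ for all adjacent $u,v$. On $\mathbb{Z}^d$ one averages
over a cube. On a rooted tree one averages over the first $R$ steps of the walk
which goes to the root and stays there. Cayley graphs of amenable groups and of
hyperbolic groups also have property A \cite{NY}.

For stationary sequences, Ornstein proved that entropy classifies i.i.d.\ sources
\cite{O1} and that their factors are again isomorphic to i.i.d.\ sources
\cite{O2}. Friedman and Ornstein \cite{FO} treated mixing Markov chains, Shields
\cite{Sh} characterized the class by almost block independence, and Ornstein and
Weiss \cite{OW} extended the theory to amenable groups. On nonamenable groups the
factor theorem can fail for equivariant codes (Popa \cite{Po}); see Lyons
\cite{Ly} for factors on trees. Outside the stationary setting, Kosloff and Soo
\cite{KS} construct equivariant i.i.d.\ factors, up to equivalence of measures, of
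nonsingular product measures. Wang and Yang \cite{WY} prove that
$f_{a_n,\phi(n)}$ converges to a constant for nonhomogeneous Markov chains whose
transition matrices approach an irreducible matrix in mean over the windows,
under a growth condition on $\phi$.

In the stationary theory, the entropy ergodic theorem is the first step towards a
structure theory. Our purpose is to build the structure theory which belongs to
the generalized theorem. On every graph with property A, we show that a
nondegenerate field is a factor of an independent field if and only if it is ABI,
if and only if it is isomorphic to an independent field. Generalized entropy is a
complete invariant of these fields. Conversely, a graph without property A has an
infinite connected subgraph on which the factor theorem fails. Our codes are not
claimed to be equivariant or finitary, even for stationary fields.

The main difficulty is that (1.3) asks for a small error at \emph{every} site,
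while entropy controls only averages. A factor can hide a copy of a distant symbol
in a long block, and a block code may then expose this dependence at a few fixed
sites. We use convex duality to replace the supremum by one weighted average, and
build a code adapted to the weights. This yields a randomly chosen code. Its
random choices are then stored in the input field, without changing the law of
that field. We also use three classical ideas: the category method for joinings
\cite{BKS}, Marton's coupling \cite{Ma}, and a count of split atoms in the spirit
of Keane and Smorodinsky \cite{KSm}.

Section 2 contains the entropy estimates and the construction of codes. Section 3
contains the theorems and the application to Markov chains.

\section{\bf Some lemmas}

By enlarging alphabets, we let all fields in a statement take values in the same
set $\X$. Couplings with a common marginal are glued by making them conditionally
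independent given that marginal. Put $\psi(t)=2\sqrt t+t\log b$, a concave
increasing function. Fano's inequality gives, for random words $x,x'\in\X^S$,
\begin{equation}\label{fano}
\sum_{v\in S}\PP(x_v\ne x'_v)\le t|S|\quad\Longrightarrow\quad
H(x|x')\le\psi(t)|S|.
\end{equation}

\begin{lem}\label{easy}
{\rm(i)} If $\eta$ is a factor of a field $\xi$, then $\eta\preceq\xi$.

{\rm(ii)} Every factor of an independent family is ABI.
\end{lem}

\begin{proof}
(i) By \eqref{fano},
$H(\eta_F)\le H(\xi_F)+|N_r(F)\setminus F|\log b+\psi(e_r(\eta|\xi))|F|$.
The middle term is $o(|F|)$ along a F{\o}lner sequence. Let $r\to\infty$.

(ii) Let $\xi=\Psi(\omega)$ be a local function of an independent family, with
$e_r(\xi|\omega)<\eps/2$. For each block $B$, let $\omega^B$ agree with $\omega$ on
$B$ and with a fresh independent copy elsewhere. The families $\omega^B$ are
independent, so we may take $\xi^\Pi_B=\Psi(\omega^B)_B$. At an $r$-interior vertex
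$v$, both $\xi_v$ and $\xi_v^\Pi$ agree with the same $g(\omega_{N_r(v)})$ up to
probability $\eps/2$.
\end{proof}

\emph{In the rest of this section $G$ has property A.} The next lemma is the
familiar device of correlated sampling by the smallest mark.

\begin{lem}\label{part}
Given $r$ and $\eps>0$, there are $R$, a finite set $\mathcal U$ and maps
$\kappa_v:\mathcal U^{N_R(v)}\to N_R(v)$ with the following property. If the labels
$U_v\in\mathcal U$ are independent and uniform, and $\Pi$ is the partition into
level sets of $v\mapsto\kappa_v(U)$, then each vertex is $r$-interior with
probability at least $1-\eps$. All blocks have diameter at most $2R$.
\end{lem}

\begin{proof}
Take $R$ and $\mu_v$ from property A with tolerance $\delta$, and put
$A_v=\{(z,i)\in V\times\mathbb Z:1\le i\le M\mu_v(z)\}$. For large $M$ we have
$|A_u\triangle A_v|\le3\delta|A_u\cup A_v|$ for all adjacent $u,v$. Let $U_z$
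consist of independent uniform marks for the pairs $(z,i)$, $i\le M$, taken from a
finite ordered set so large that a tie among $2M$ marks has probability at most
$\delta$. Let $\kappa_v$ be the first coordinate of the element of $A_v$ with the
smallest mark, ties being broken in a fixed order. Then
$\PP(\kappa_u\ne\kappa_v)\le4\delta$ for adjacent $u,v$. Sum over a spanning tree
of $N_r(v)$ and take $\delta=\eps\Delta^{-r-1}/4$.
\end{proof}

\begin{lem}\label{ent}
Let $\xi$ be ABI and $\eps>0$.

{\rm(i)} There is $r$ such that, for finite sets $S_1,\dots,S_m$ whose
$r$-neighbourhoods are disjoint,
$\sum_iH(\xi_{S_i})-H(\xi_{\bigcup S_i})\le\eps\sum_i|S_i|$.

{\rm(ii)} There is a random partition $\Pi$ with blocks of uniformly bounded
diameter such that $E\sum_{B\in\Pi}H(\xi_{S\cap B})\le H(\xi_S)+\eps|S|$ for all
finite $S$.

{\rm(iii)} There is $C$ such that $E|\log p(\xi_S)+H(\xi_S)|\le\eps|S|+C$ for all
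finite $S$.

{\rm(iv)} If $\xi$ is nondegenerate, there is $c_1>0$ such that
$H(\xi_T)\ge c_1|T|$ whenever $T=N_t(S)$ with $S$ finite and $t\ge r_0$.
\end{lem}

\begin{rem}
Part (iii) is a generalized entropy ergodic theorem for ABI fields:
$f_S-Ef_S\to0$ in $\mathcal L_1$ as $|S|\to\infty$, wherever $S$ lies.
\end{rem}

\begin{proof}
Choose $\delta$ with $\psi(2\delta)\le\eps$, and $r$ from (1.4) for $\delta$. For
(i), apply \eqref{fano} to the partition formed by the sets $N_r(S_i)$ and the rest
of $V$. For (ii), take $\Pi$ from Lemma \ref{part} for $(r,\delta)$. If a
proportion $\alpha$ of $S$ is not $r$-interior, \eqref{fano} bounds the excess
entropy by $\psi(\delta+\alpha)|S|$. Now use $E\alpha\le\delta$ and concavity.

(iii) Apply (ii) with $\eps/2$ and fix a realization $\Pi$ satisfying the
inequality for $S$. Let $q$ be the probability function of $\xi^\Pi_S$ and
$\Lambda=\log(p(\xi_S)/q(\xi_S))$. Then $0\le E\Lambda\le\eps|S|/2$ and
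$E\Lambda^-\le Ee^{-\Lambda}\le1$. Hence
$E|\Lambda-E\Lambda|\le\eps|S|+2$.

Next, $-\log q(\xi_S)$ is the sum of at most $|S|$ variables
$Y_B=-\log p(\xi_{S\cap B})$. Their fourth moments are uniformly bounded, since the
blocks have bounded size. By (1.4), applied to a neighbourhood of $B$ and its
complement, the law of $(\xi_B,\xi_{B'})$ approaches the product of its marginals
uniformly as $d(B,B')\to\infty$. So $\operatorname{Cov}(Y_B,Y_{B'})\to0$ uniformly.
Only boundedly many blocks lie within a given distance of $B$, and therefore
$\operatorname{Var}\sum_BY_B=o(|S|^2)$ uniformly in $S$. This proves (iii) with
$2\eps$ in place of $\eps$.

(iv) Take $r$ from (i) for $c/2$, and a maximal set $A$ of active vertices of $T$
with disjoint $r$-balls. Each vertex of $T$ is within $2r_0$ of an active vertex of
$T$, hence within $2r_0+2r$ of $A$. Thus
$H(\xi_T)\ge c|A|/2\ge c\Delta^{-2r_0-2r-1}|T|/2$.
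\end{proof}

The following is a weighted form of Thouvenot's extremality property \cite{Th}.

\begin{lem}\label{ext}
Let $\eta$ be ABI and $\eps>0$. There is $K$ with the following property. Let $S$
be finite, let $0\le u_v\le M$ on $S$, let $y$ have the law of $\eta_S$, and let
$W$ be any finite-valued random variable. From $(y,W)$ and fresh randomness one
can generate $y'$, with the law of $\eta_S$ and independent of $W$, such that
\[
\sum_{v\in S}u_v\PP(y_v\ne y'_v)\le\eps\sum_{v\in S}u_v+KM\,I(y;W).
\]
\end{lem}

\begin{proof}
Put $\delta=\eps/5$. By (1.4), Lemma \ref{part} and averaging, there are a
partition $\Pi$ with blocks of size at most $L=L(\delta)$ and a coupling of
$\eta_S$ with $\eta_S^\Pi$ whose weighted error is at most $2\delta\sum u_v$. Use it
to generate $z$ from $y$. The blocks $z_1,z_2,\dots$ of $z$ are independent, so the
numbers $I_j=I(z_j;W,z_{<j})$ have sum $I(z;W)\le I(y;W)$.

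Given $(W,z_{<j})$, couple $z_j$ maximally with a word $z'_j$ having the
unconditional law of $z_j$. Then $z'$ has the law of $z$ and is independent of $W$.
Pinsker's inequality gives
$\PP(z_j\ne z'_j)\le\sqrt{I_j/2}\le\delta+I_j/\delta$. Finally generate $y'$ from
$z'$ by the first coupling, reversed. The claim follows with $K=L/\delta$.
\end{proof}

In Lemmas \ref{cell}--\ref{dense}, \emph{$\xi$ and $\eta$ are ABI, $\xi$ is
nondegenerate, $\eta\preceq\xi$, and $\lambda$ is an arbitrary coupling of $\xi$
and $\eta$.} We write $\lambda_J$ for the law of $(\xi_J,\eta_J)$ under $\lambda$.
An integer $n\ge1$ and a number $0<\eps<1$ are given.

\begin{lem}\label{cell}
There is $R$ such that every finite nonempty $S$ admits a coupling $(x,y)$ of
$\xi_{N_R(S)}$ and $\eta_S$, and functions $g_v$, for which

{\rm(i)} $\PP(y_v\ne g_v(x))\le\eps$ for every $v\in S$;

{\rm(ii)} the law of $(x_J,y_J)$ is within $\eps$ of $\lambda_J$ for every ball
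$J=N_n(v)\subset S$.
\end{lem}

\begin{proof}
Fix an integer $K\ge3\Delta^{n+1}/\eps$, and put $\gamma=c_1/(4K)$ and
$C=2(\log b)/c_1$. Let $R$ be large and even. All $o(\cdot)$ terms refer to
$R\to\infty$ and are uniform in $S$.

We first find $T=N_t(S)$, $R/2\le t\le R$, and sets $S_1,\dots,S_K\subset S$ such
that each vertex of $S$ lies in at least $K-1$ of them and
\begin{equation}\label{gap}
H(\eta_{S_i})\le H(\xi_T)-3\gamma|T|\qquad(1\le i\le K).
\end{equation}
Note that $|T|\ge R/2$, because $G$ is infinite and connected.

If $|N_R(S)|\ge C|S|$, take $t=R$ and $S_i=S$. Then $H(\eta_S)\le c_1|T|/2$, and
\eqref{gap} follows from Lemma \ref{ent}(iv).

Otherwise some $t\in[R/2,R)$ gives $|N_1(T)\setminus T|\le2C|T|/R$. Since
$\eta\preceq\xi$, we get $H(\eta_T)\le H(\xi_T)+o(|T|)$. By Lemma \ref{ent}(ii), $T$
splits into pieces of bounded size whose $\eta$-entropies have sum
$\Sigma\le H(\eta_T)+\gamma|T|/2$. Distribute the pieces greedily into $K$ groups,
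each with entropy sum at least $\Sigma/K-O(1)$. Let $S_i$ be $S$ with the $i$th
group removed. Then
\[
H(\eta_{S_i})\le(1-1/K)\Sigma+O(1)\le H(\xi_T)-4\gamma|T|+\gamma|T|/2+o(|T|),
\]
which gives \eqref{gap}.

Take $(\xi,\eta)$ with law $\lambda$ and an independent uniform index $i$. Define
$Z\in(\X\cup\{*\})^S$ as follows. If
$p(\eta_{S_i})\ge e^{-H(\xi_T)+2\gamma|T|}$, let $Z$ equal $\eta$ on $S_i$ and $*$
elsewhere. Otherwise let $Z$ equal $*$ everywhere. By \eqref{gap} and Lemma
\ref{ent}(iii), $\PP(Z_v=*)\le2/K$ for large $R$. Moreover $Z$ takes at most
$Ke^{H(\xi_T)-2\gamma|T|}+1$ values.

Consider the polytope of laws of pairs $(x,z)$ in which $x$, $z$, and each
$(x_J,z_J)$ with $J$ as in (ii), have the same laws as for $(\xi_T,Z)$. Apart from
one equation for each value of $\xi_T$, it is defined by at most
\[
N=Ke^{H(\xi_T)-2\gamma|T|}+O(|T|)
\]
equations. At a vertex of the polytope, the number of nonzero entries is at most
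the number of equations. Hence, at a vertex, all but $N$ values of $x$ determine
$z$. The exceptional values have total probability at most
\[
\PP\big(p(\xi_T)>e^{-H(\xi_T)+\gamma|T|}\big)+Ne^{-H(\xi_T)+\gamma|T|}=o(1),
\]
by Lemma \ref{ent}(iii) and (iv).

Take $(x,z)$ with this law, and draw $y$ from the conditional law of $\eta_S$ given
$Z=z$. Then $y$ has the law of $\eta_S$, and $y_v=z_v$ unless $z_v=*$. This gives
(i). Both laws in (ii) dominate the law of $(\xi_J,Z_J)$ restricted to words
without $*$, which has mass at least $1-2\Delta^{n+1}/K$. This gives (ii). Finally
extend $x$ from $T$ to $N_R(S)$ by its conditional law.
\end{proof}

A \emph{rule of range $\ell$} is a family $\Phi=(\Phi_v)$ of maps
$\Phi_v:\X^{N_\ell(v)}\to\X$. The next lemma is the central step.

\begin{lem}\label{rule}
There are $\ell\ge n$ and a joint law $\tau$ of $(\Phi,\xi,\eta)$, where $\Phi$ is a
random rule of range $\ell$ which is independent of $\xi$ and (separately)
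independent of $\eta$, such that
\[
L_v(\tau):=\tau\big(\eta_v\ne\Phi_v(\xi)\big)
+\|\tau_{N_n(v)}-\lambda_{N_n(v)}\|\le\eps\qquad\text{for every }v.
\]
Here $\tau_J$ is the law of $(\xi_J,\eta_J)$ under $\tau$.
\end{lem}

\begin{proof}
We prove the bound $38\eps$, which suffices. Put $\theta=2\Delta$ and
$\eps_1=\eps\Delta^{-n-1}\theta^{-n}$. Choose, in this order:
\begin{itemize}
\item $K$ from Lemma \ref{ext} for $\eps_1$, and $R$ from Lemma \ref{cell};
\item $a>0$ with $K\theta^{-a}\log b\le\eps_1$, and $D=2(a+n)/\eps$;
\item $\delta>0$ with $K\theta^D\Delta^{R+1}\delta\le\eps_1$, and $r$ from Lemma
\ref{ent}(i) for $\delta$ and both fields;
\item a random partition $\Pi$ from Lemma \ref{part} for $(n+R+r,\eps)$, and a
bound $\ell\ge n$ for the diameters of its blocks.
\end{itemize}

\emph{Step 1: duality.} The laws $\tau$ with the required marginals and
independence properties form a compact convex set, on which each $L_v$ is convex
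and continuous. If no $\tau$ satisfied all the inequalities $L_v\le38\eps$, finitely
many of them would be incompatible. Separation in finite dimensions would then
give a finitely supported probability vector $w$ with
$\sum w_kL_k(\tau)>38\eps$ for every $\tau$. So we fix a finitely supported
probability vector $w$ and construct $\tau$, with $\Phi$ deterministic, such that
$\sum w_kL_k(\tau)\le38\eps$.

\emph{Step 2: cells of comparable weight.} Let $u_v=\max_kw_k\theta^{-d(v,k)}$. Then
$\sum_vu_v\le2$, and $\rho_v=-\log_\theta u_v$ is $1$-Lipschitz. Let $s$ be uniform
on $[0,D)$. Call $k$ \emph{good} if $w_k>0$, $k$ is $(n+R+r)$-interior, and $\rho_k$
is at distance more than $a+n$ from $s+D\mathbb Z$. Fix $s$ and $\Pi$ so that the
vertices which are not good have $w$-weight at most $2\eps$.

For $j\in\mathbb Z$ and $B\in\Pi$, let the \emph{cell} $S_{j,B}$ be the union of the
balls $N_n(k)$ over good $k\in B$ with $\lfloor(\rho_k-s)/D\rfloor=j$. Discard empty
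cells. Finitely many disjoint cells remain. Put $S_j=\bigcup_BS_{j,B}$,
$S_{<j}=\bigcup_{i<j}S_i$, $S=\bigcup_jS_j$ and $M_j=\theta^{-s-jD}$. On $S_j$ we
have $\theta^aM_{j+1}\le u_v\le M_j$. Since $\sum_{j>i}M_j\le2M_{i+1}$, it follows
that
\begin{equation}\label{weights}
\sum_jM_j|S_j|\le2\theta^D,\qquad\sum_jM_j|S_{<j}|\le4\theta^{-a}.
\end{equation}

\emph{Step 3: coding the cells.} Given $\xi$, generate a word $y_{j,B}$ on each
cell from $\xi_{N_R(S_{j,B})}$ by Lemma \ref{cell}, independently for different
cells. On $S$, let $\Phi_v$ be the function $g_v$ of that lemma. It has range
$\ell$, since $N_R(S_{j,B})\subset B$. Off $S$, let $\Phi_v$ be constant.

For fixed $j$, the sets $N_R(S_{j,B})$ have disjoint $r$-neighbourhoods. The
quantity $\sum_BH(y_{j,B})-H(y_{S_j})$ is the relative entropy of a joint law with
respect to the product of its marginals. By data processing, it is at most the
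same quantity for the inputs $\xi_{N_R(S_{j,B})}$, and so at most
$\delta\Delta^{R+1}|S_j|$. Order the cells by increasing $j$, and arbitrarily for
equal $j$. The chain rule gives
\begin{align}\label{info}
\sum_BI(y_{j,B};\,y\text{ on earlier cells})
&=\sum_BH(y_{j,B})-H(y_{S_j}|y_{S_{<j}})\notag\\
&\le\delta\Delta^{R+1}|S_j|+|S_{<j}|\log b.
\end{align}

\emph{Step 4: restoring the law of $\eta$.} Apply Lemma \ref{ext} to the cells in
order, with $M=M_j$ and with $W$ the restriction of $y$ to the earlier cells. Each
new word is independent of $W$ and of the randomness used in earlier applications.
So we obtain a word $y'$ on $S$ whose cells are independent, each with its
$\eta$-law. By \eqref{weights} and \eqref{info},
\[
\sum_{v\in S}u_v\PP(y_v\ne y'_v)\le
2\eps_1+K\big(2\theta^D\Delta^{R+1}\delta+4\theta^{-a}\log b\big)\le8\eps_1.
\]
By Lemma \ref{ent}(i), the bound \eqref{info} also holds with $\eta_S$ in place of
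$y$. Hence $\eta_S$ can be coupled to the law of $y'$ at the same cost. Gluing
gives a joint law of $(\xi,y,\eta)$ with
$\sum_{v\in S}u_v\PP(y_v\ne\eta_v)\le16\eps_1$. This defines $\tau$.

Since $w_k\le\theta^nu_v$ for $v\in N_n(k)$, the probabilities
$q_k=\PP(y_{N_n(k)}\ne\eta_{N_n(k)})$ satisfy
$\sum_{k\text{ good}}w_kq_k\le\Delta^{n+1}\theta^n\cdot16\eps_1=16\eps$. For good $k$
we have $L_k\le2\eps+2q_k$, and always $L_k\le2$. Therefore
$\sum w_kL_k\le2\eps+32\eps+4\eps$.
\end{proof}

It remains to remove the randomness of $\Phi$. We do so by storing random labels in
$\xi$ as checksums.

\begin{lem}\label{seed}
For every finite set $\mathcal U$ and integer $\rho$, there is a joint law of
$(\xi,\xi^*,U)$, with $U\in\mathcal U^V$, such that

{\rm(i)} $\xi^*$ has the law of $\xi$ and is independent of $U$;

{\rm(ii)} $\PP(\xi_v\ne\xi^*_v)\le\eps$ for every $v$;

{\rm(iii)} on each ball of radius $\rho$, the labels $U_v$ are independent and
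uniform;

{\rm(iv)} $e_{r'}(U|\xi)\le\eps$ for some $r'$.
\end{lem}

\begin{proof}
Take a colouring $\chi:V\to\{1,\dots,Q\}$ which is injective on balls of radius
$\rho$. Identify the set $\mathcal U^Q$ with a cyclic group $\mathbb Z_M$. Choose
integers $K\ge2/\eps$ and $m$ with $M(1-c)^m\le\eps/2$. Put $\delta=\eps/(4Km)$ and
take $r$ from (1.4) for $\delta$.

For large $s$, take a maximal set of \emph{centres} $z$ with disjoint balls
$N_s(z)$. Assign to each $v$ a centre $z(v)$ within distance $2s$. Following a
geodesic from $z$, we find active vertices $v(z,t,i)$, $t\le K$, $i\le m$, whose
$2r$-balls are disjoint and lie in $N_s(z)$. Call them \emph{pilots}. For fixed
$(z,t)$, the product of the $m$ laws of $\xi_{v(z,t,i)}$ has atoms of size at most
$(1-c)^m$. Greedy grouping gives a map $h_{z,t}:\X^m\to\mathbb Z_M$ which sends it
to a law within $\eps/2$ of uniform. Put
\[
\Sigma_z(x)=\sum_{t=1}^Kh_{z,t}\big(x_{v(z,t,1)},\dots,x_{v(z,t,m)}\big).
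\]

Fix $t$. Let $\Pi_t$ consist of the balls $N_r(v(z,t,i))$ and the rest of $V$, and
let $W_t$ be the union of the corresponding $2r$-balls. All pilots and all vertices
outside $W_t$ are $r$-interior. Couple $\xi^*$ with a copy $\zeta$ of $\xi^{\Pi_t}$
by (1.4). Resample $\zeta$ independently on all the small balls, obtaining another
copy $\zeta'$. Then generate $\xi$ from $\zeta'$ by (1.4).

Given $(\xi^*,\zeta)$, the sums $\Sigma_z(\zeta')$ are independent, each within
$\eps/2$ of uniform. Couple them maximally with independent uniform variables
$\sigma_z$. Then $\sigma$ is independent of $\xi^*$, and
\[
\PP(\sigma_z\ne\Sigma_z(\xi))\le\eps/2+Km\delta\le\eps,\qquad
\PP(\xi_v\ne\xi_v^*)\le2\delta\quad(v\notin W_t).
\]
Now average these joint laws over $t$. The laws of $\xi$ and of $(\xi^*,\sigma)$ do
not depend on $t$. The sets $W_t$ are disjoint, so
$\PP(\xi_v\ne\xi^*_v)\le2\delta+1/K\le\eps$ everywhere. Let $U_v$ be coordinate
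$\chi(v)$ of $\sigma_{z(v)}\in\mathcal U^Q$. Then (i)--(iv) hold, with $r'=3s$.
\end{proof}

\begin{lem}\label{dense}
There is a coupling $\lambda'$ of $\xi$ and $\eta$ such that
$\|\lambda'_{N_n(v)}-\lambda_{N_n(v)}\|\le\eps$ for every $v$ and, under $\lambda'$,
$\inf_re_r(\eta|\xi)\le\eps$.
\end{lem}

\begin{proof}
We prove the bounds with $7\eps$. Take $\tau$ and $\ell$ from Lemma \ref{rule}. Put
$\delta=\eps\Delta^{-\ell-1}$, and take $r$ from (1.4) for $\delta$ and both fields.
Apply Lemma \ref{part} for $(\ell+r,\eps)$ to get $R$, $\mathcal U_1$ and $\kappa$.
For sets $B$ of diameter at most $2R$, the number of values of
$\Phi_B=(\Phi_v)_{v\in B}$ is uniformly bounded. So there are a finite set
$\mathcal U_2$ and maps $\varphi_B$ from $\mathcal U_2$ to the support of $\Phi_B$
which send the uniform law to within $\eps$ of the law of $\Phi_B$. Apply Lemma
\ref{seed} to $\mathcal U_1\times\mathcal U_2$, with $\rho=3R$ and tolerance
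$\min(\delta,\eps\Delta^{-3R-1})$.

Sample the labels $U=(U^1,U^2)$ of that lemma. Let $\Pi$ have blocks
$B_z=\{v:\kappa_v(U^1)=z\}$, and put $\Phi'_{B_z}=\varphi_{B_z}(U^2_z)$. Given $U$,
draw $(x_B,y_B)$ from the $\tau$-law of $(\xi_B,\eta_B)$ conditioned on
$\Phi_B=\Phi'_B$, independently for different blocks. By the two independence
properties of $\tau$, the conditional laws of $x$ and of $y$ given $U$ are those of
$\xi^\Pi$ and of $\eta^\Pi$.

Given $U$, use (1.4) to generate $\xi^*$ from $x$ and $\eta$ from $y$. These couplings
can be chosen measurably in $U$: the admissible pairs (labelling, coupling) form a
compact set with nonempty sections, so the Kuratowski--Ryll-Nardzewski selection
theorem applies. Now $\eta$ has the correct law, and $(\xi^*,U)$ has the law in Lemma
\ref{seed}. Attach $\xi$ by that lemma, and let $\lambda'$ be the law of $(\xi,\eta)$.

Fix $v$. The labels $U^1$ on $N_{3R}(v)$ determine $z=\kappa_v$ and the block $B_z$.
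Given these labels, $U_z^2$ is uniform, so $(\Phi',x,y)$ on $B_z$ has a law within
$\eps$ of its counterpart under $\tau$. With probability at least $1-\eps$, the
vertex $v$ is $(\ell+r)$-interior. The probability that this happens and that
$(x,y)$ differs from $(\xi,\eta)$ on $N_\ell(v)$ is at most
$3\delta\Delta^{\ell+1}=3\eps$. Hence the law of
$(\Phi'_v,\xi_{N_\ell(v)},\eta_{N_\ell(v)})$ is within $5\eps$ of its counterpart
under $\tau$. This gives the first assertion, and
$\PP(\eta_v\ne\Phi'_v(\xi))\le6\eps$. Finally, $\Phi'_v$ is a function of
$U_{N_{3R}(v)}$, which can be read from $\xi_{N_{3R+r'}(v)}$ with error probability at
most $\eps$.
\end{proof}

The last lemma supplies an independent model. Its flow argument is of the kind used
by Block and Weinberger \cite{BW} and Whyte \cite{Wh}.

\begin{lem}\label{model}
Every nondegenerate ABI field $\xi$ has the same generalized entropy as some
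nondegenerate independent field.
\end{lem}

\begin{proof}
If there is no F{\o}lner sequence, take fair coins. Otherwise, for bounded
$g:V\to\mathbb R$, write $g(F)=\sum_{v\in F}g_v$, and write $g\sim g'$ if
$g(F_n)-g'(F_n)=o(|F_n|)$ along every F{\o}lner sequence. We use the following fact.

\emph{If all limit points of $g(F_n)/|F_n|$ along F{\o}lner sequences lie in a
compact subinterval of $(\alpha,\beta)$, then $g\sim g'$ for some $g'$ with values
in $[\alpha,\beta]$.}

Indeed, let $\partial F$ be the edge boundary. There is $C$ such that
\begin{equation}\label{cut}
\alpha|F|-C|\partial F|\le g(F)\le\beta|F|+C|\partial F|
\quad\text{for all finite }F,
\end{equation}
since counterexamples with $C\to\infty$ would form a F{\o}lner sequence. Consider
the functions $g'+\operatorname{div}J$, where $\alpha\le g'\le\beta$ and $J$ is an
antisymmetric edge flow with $|J|\le C$. They form a compact convex subset of
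$\mathbb R^V$. If $g$ were outside it, some finitely supported $t$ would satisfy
\[
\sum_vt_vg_v>\beta\sum_vt_v^+-\alpha\sum_vt_v^-
+C\sum_{\text{edges }uv}|t_u-t_v|.
\]
Integrating \eqref{cut} over the level sets of $t^+$ and $t^-$ gives the opposite
inequality. Since $\operatorname{div}J\sim0$, the fact follows.

Enumerate $V$, and take $\Pi$ from Lemma \ref{ent}(ii) for $2^{-j}$. Let $h^j_v$ be
the mean, over $\Pi$, of the entropy of $\xi_v$ given the earlier symbols of its
block. The blocks have bounded diameter, so the chain rule gives
\[
|h^j(F_n)-H(\xi_{F_n})|\le2^{-j}|F_n|+o(|F_n|)
\]
along F{\o}lner sequences. By the fact, $h^{j+1}-h^j\sim g^j$ with
$|g^j|\le2^{1-j}$. The bounded function $h=h^1+\sum_{j\ge1}g^j$ satisfies
$h\sim h^k+\sum_{j\ge k}g^j$ for every $k$. Hence
$h(F_n)=H(\xi_{F_n})+o(|F_n|)$.

Lemma \ref{ent}(iv), applied to $N_{r_0}(F_n)$, shows that the limit points of
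$h(F_n)/|F_n|$ lie in $[c_1,\log b]$. By the fact we may assume
$c_1/2\le h\le\log(b+1)$. Take independent symbols with entropies $h_v$ on $b+1$
letters. Their entropies are bounded below, so the field is nondegenerate.
\end{proof}

\section{\bf The Main Results}

We now prove the factor theorem and the classification, and then determine the role
of property A.

\begin{thm}\label{main}
Let $G$ be an infinite connected graph of bounded degree with property A, and let
$\xi$ be a nondegenerate field on $G$.

{\rm(i)} The following are equivalent:
\begin{enumerate}
\item[(a)] $\xi$ is a factor of an independent family;
\item[(b)] $\xi$ is almost block independent;
\item[(c)] $\xi$ is isomorphic to an independent field with a finite alphabet.
\end{enumerate}

{\rm(ii)} If these conditions hold, then a field $\eta$ is a factor of $\xi$ if and
only if $\eta$ is ABI and $\eta\preceq\xi$.

{\rm(iii)} Two nondegenerate fields satisfying these conditions are isomorphic if
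and only if they have the same generalized entropy.
\end{thm}

\begin{rem}
Condition (b) can be checked without constructing any code. It holds for every
finitely dependent field, since the $r$-interiors of the blocks are then independent
for large $r$. It also passes to limits in the distance
$\inf\sup_v\PP(\xi_v\ne\xi'_v)$, the infimum being over couplings, because the
operation $\xi\mapsto\xi^\Pi$ does not increase this distance.
\end{rem}

\begin{rem}\label{nonam}
If $G$ has property A and no F{\o}lner sequence, the entropy condition is empty.
Every nondegenerate factor of an independent family is then isomorphic to fair coin
tossing. This applies to all nonconstant finite-valued factors of Bernoulli shifts
over a nonamenable hyperbolic group. For equivariant codes the situation is
different: entropy distinguishes Bernoulli shifts over free groups \cite{Bo}.
\end{rem}

\begin{rem}
Nondegeneracy cannot be dropped from (ii) or (iii). On the half-line, let $\xi$ and
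$\eta$ be independent sequences which are constant except at powers of $2$, where
they are uniform on two and on three letters respectively. Their entropy densities
tend to $0$ along all F{\o}lner sequences, but $e_r(\eta|\xi)\ge1/3$ for every $r$
and every coupling.
\end{rem}

\begin{proof}
Let $\xi$ and $\eta$ be ABI, with $\xi$ nondegenerate and $\eta\preceq\xi$. Their
couplings form a nonempty complete metric space under
\[
\operatorname{dist}(\lambda,\lambda')=
\sum_{n\ge1}2^{-n}\sup_v\|\lambda_{N_n(v)}-\lambda'_{N_n(v)}\|.
\]
Each $e_r(\eta|\xi)$ is continuous in the coupling. So the sets
$\{\inf_re_r(\eta|\xi)<1/j\}$ are open, and by Lemma \ref{dense} they are dense.
Since $e_r$ is nonincreasing in $r$, Baire's theorem shows that $\eta$ is a local
function of $\xi$ for a dense $G_\delta$ set of couplings. If also $\eta$ is
nondegenerate and $\xi\preceq\eta$, the same holds with the roles exchanged. Any
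coupling in both sets is an isomorphism.

Proof of (i). Lemma \ref{easy}(ii) gives (a)$\Rightarrow$(b). Lemma \ref{model} and
the preceding paragraph give (b)$\Rightarrow$(c). The implication
(c)$\Rightarrow$(a) is immediate.

Proof of (ii) and (iii). Sufficiency was proved above. The entropy conditions are
necessary by Lemma \ref{easy}(i). Finally, if $\eta$ is a local function of $\xi$ and
$\xi$ is a local function of an independent family $\omega$, then
$e_{r+r'}(\eta|\omega)\le e_r(\eta|\xi)+\Delta^{r+1}e_{r'}(\xi|\omega)$. So $\eta$ is a
factor of $\omega$, and is ABI.
\end{proof}

\begin{thm}\label{sharp}
An infinite connected graph $G$ of bounded degree has property A if and only if, on
every infinite connected subgraph with its own graph distance, every nondegenerate
factor of an independent field is isomorphic to an independent field.
\end{thm}

\begin{proof}
Suppose that $G$ has property A, and let $G'$ be such a subgraph. Split the blocks
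of Lemma \ref{part} into their components in $G'$. These have bounded size, hence
bounded diameter in $G'$. Let $\mu_v$ be the law of the first vertex, in a fixed
enumeration, of the component of $v$. These measures show that $G'$ has property A,
so Theorem \ref{main} applies.

Suppose now that $G$ does not have property A.

\emph{Step 1: the subgraph.} Call a finite nonempty graph $F$
\emph{$(\alpha,n)$-expanding} if every set $A$ of at most $n$ vertices sends at least
$\alpha|A|$ edges to $F\setminus A$. This forces $|F|>n$. Elek \cite{El} proved that
uniformly locally amenable graphs of bounded degree have property A. In
contrapositive form, this says that for some $\alpha>0$ our graph contains
$(2\alpha,2n)$-expanding subgraphs for all $n$.

Let $F$ be one of them, and let $W\subset V$ be finite, with $n$ large compared with
$|W|$. Among the sets $A$ with $F\cap W\subset A\subset F$ and $|A|\le2n$ which send at
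most $\Delta|W|+\alpha|A|$ edges to $F\setminus A$, take a maximal one. Expansion gives
$|A|\le\Delta|W|/\alpha\le n$. By maximality, $F\setminus A$ is
$(\alpha,n)$-expanding, and it avoids $W$. Passing to components, we obtain disjoint
connected $(\alpha,n)$-expanding subgraphs $F_n$.

Contract each $F_n$ to a point. By the star--comb lemma \cite[Lemma 8.2.2]{Di}, the
resulting connected locally finite graph contains a tree of maximal degree at most
$3$ through infinitely many of these points. Undoing the contractions gives an
infinite connected subgraph $G'$ in which infinitely many $F_n$ are attached by at
most three edges. We keep only these. They form a F{\o}lner sequence in $G'$.

\emph{Step 2: the field.} As in the entropy-increasing map of \cite{OW}, we make many
locally independent symbols out of few, here by a random sparse linear code. Choose
$t$ with $(1+\alpha/\Delta)^t\ge4$. Inside $F=F_n$, we have $|N_t(A)|\ge4|A|$ whenever
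$|A|\le n/4$. Attach to each $v\in F$ two linear forms over $\mathbb F_q$ in the
variables indexed by the $t$-ball of $v$ in $F$. Choose all coefficients
independently and uniformly.

Declare two forms adjacent if their vertices are within distance $2t$. A minimal
linearly dependent set of forms is connected. At most $C^s$ connected sets of size $s$
contain a given form, where $C=C(\Delta,t)$. If $s\le n/4$, a fixed combination of $s$
forms with nonzero scalars has at least $2s$ independent uniform coefficients, so it
vanishes with probability at most $q^{-2s}$. Take a prime $q\ge5C$. Then a given form
lies in a minimal dependent set of size at most $n/4$ with probability at most
$\sum_{s\ge1}(C/q)^s\le1/4$. Discard all forms in such sets. For some choice of
coefficients at least $3|F|/2$ forms remain, and any set of at most $n/4$ of them is
linearly independent.

Evaluate the remaining forms at independent uniform elements of $\mathbb F_q$. Let
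$\xi_v$ consist of the values of the remaining forms at $v$, if any, and an
independent fair bit. This is a nondegenerate factor, of range $t$, of an independent
field on $G'$. For fixed $F=F_n$, let $\xi'$ be obtained by replacing the values of the
forms on $F$ by independent uniform symbols. Then $\xi$ and $\xi'$ have the same law on
every set of at most $n/8$ vertices, while
\begin{equation}\label{deficit}
H(\xi'_F)\ge H(\xi_F)+\tfrac12|F|\log q.
\end{equation}

\emph{Step 3: the obstruction.} Suppose that $\xi$ is isomorphic to an independent
field $\eta$. Take a rule $\Psi$ of range $r$ which recovers $\xi$ from $\eta$ with error
at most $\eps$ at each site. Take a rule $\Phi$ which recovers $\eta$ from $\xi$ with
error at most $\eps\Delta^{-r-1}$. Then $\Psi\circ\Phi$ recovers $\xi$ from itself with
error at most $2\eps$. For large $n$ it does the same for $\xi'$, and $\Phi_v(\xi')$ has
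the law of $\Phi_v(\xi)$. By \eqref{fano} and the independence of $\eta$,
\begin{align*}
H(\xi'_F)&\le\sum_{v\in N_r(F)}H(\Phi_v(\xi'))+\psi(2\eps)|F|\\
&\le H(\eta_F)+2\psi(2\eps)|F|+o(|F|).
\end{align*}
By Lemma \ref{easy}(i), $H(\eta_F)\le H(\xi_F)+o(|F|)$. For small $\eps$ this
contradicts \eqref{deficit}.
\end{proof}

Finally, let $G$ be an infinite rooted tree of bounded degree, possibly the half-line.
A \emph{nonhomogeneous Markov chain} on $G$ is generated from the root outwards, each
$\xi_v$ being drawn from the state of its parent by a transition matrix $P_v$. Let
$\beta(m)$ be the supremum of the total variation distance between the law of
$(\xi_u,\xi_v)$ and the product of its marginals, over ancestors $u$ of $v$ with
$d(u,v)\ge m$. The chain is \emph{uniformly mixing} if $\beta(m)\to0$.

\begin{cor}
Let $\xi$ be a nondegenerate finite-state nonhomogeneous Markov chain on such a tree.

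{\rm(i)} It is isomorphic to an independent field if and only if it is uniformly
mixing. In that case so is each of its nondegenerate factors.

{\rm(ii)} If it is uniformly mixing and every vertex has at least two children, it is
isomorphic to fair coin tossing.

{\rm(iii)} If it is uniformly mixing and $G$ is the half-line, it is isomorphic to a
given finite-valued i.i.d.\ source of entropy $h$ if and only if
\begin{equation}\label{geet}
f_{a_n,\phi(n)}\to h\ \text{ in }\mathcal L_1
\quad\text{for all }(a_n)\text{ and all }\phi(n)\to\infty.
\end{equation}
\end{cor}

\begin{rem}
Suppose that $P_n\to P$, where $P$ is irreducible and aperiodic on at least two states.
The chain is then nondegenerate and uniformly mixing. Theorem 1 and Remark 4 of
\cite{WY} give \eqref{geet}, since every sequence of windows has a subsequence
satisfying their growth condition. So the chain is isomorphic to an i.i.d.\ source,
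however slowly $P_n$ converges.

The chain in Remark 3 of \cite{WY} is also nondegenerate and uniformly mixing. Its
classical entropy density tends to $\log2$, but its density on $[2^n,2^n+n]$ tends to
$\log3-\frac23\log2$. It is therefore isomorphic to an independent sequence, but to no
i.i.d.\ source. Moving windows are thus needed for the classification.
\end{rem}

\begin{proof}
(i) Condition (1.4) makes distant pairs uniformly almost independent, which proves
necessity. Conversely, let $\omega$ at the root be the initial state. At every other
vertex let $\omega_v$ be a random map of $\X$, all values $\omega_v(i)$ being
independent with laws $P_v(i,\cdot)$. These maps generate the chain.

If $v$ has depth at most $km$, then $\xi_v$ is a function of $\omega_{N_{km}(v)}$.
Otherwise let $u$ be its ancestor at distance $km$. Start a second trajectory at $u$
from an independent copy of $\xi_u$, and drive it by the same maps. The two
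trajectories move independently until they meet, and agree afterwards. By the Markov
property, the states at $k$ checkpoints spaced $m$ apart have a law within $k\beta(m)$
of the product of their marginals. Two independent symbols with the same law agree
with probability at least $1/b$. So the trajectories differ at $v$ with probability at
most $(1-1/b)^k+2k\beta(m)$, and some fixed starting state does at least as well.
Taking $k$ and then $m$ large shows that $\xi$ is a local function of $\omega$. Apply
Theorem \ref{main}.

(ii) Here $|N_1(F)|\ge2|F|$ for every finite $F$, so Remark \ref{nonam} applies.

(iii) Windows form F{\o}lner sequences, so Lemmas \ref{easy}(i) and \ref{ent}(iii) give
necessity. Conversely, \eqref{geet} implies $h\ge c_1>0$ and
$|H(\xi_I)-h|I||\le\eps|I|+C_\eps$ for all intervals $I$. A F{\o}lner set $F_n$ is a
union of $o(|F_n|)$ maximal intervals. Remove up to $r$ points from both ends of each,
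and apply Lemma \ref{ent}(i) and subadditivity. This gives $H(\xi_{F_n})/|F_n|\to h$,
and Theorem \ref{main}(iii) completes the proof.
\end{proof}

\end{document}
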